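# A Characterization of the Approximability of Resilience for Self-join-free Conjunctive Queries of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience of a Boolean query is the least number of tuples whose deletion makes it false. Freire, Gatterbauer, Immerman and Meliou showed that *triads* determine which self-join-free conjunctive queries have an NP-complete resilience problem, and asked how well the hard cases can be approximated. We answer this question, up to a polylogarithmic factor, for all self-join-free queries whose deletable atoms have bounded arity $r$.

1. We generalize triads to $k$-*ads*, and nest these into *towers*. Let $\mu$ be the largest order of a tower in the normal form of the query.
2. We give an LP rounding algorithm with ratio $4^r\mu\,(1+\log_2\mu)^{r-1}$, whatever the number of atoms.
3. We show that no ratio below $\mu/5^r$ is achievable unless NP ⊆ BPP.
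4. Under the same assumption, a class of queries of bounded arity has a constant-factor approximation exactly when its $k$-ads have bounded size. This criterion fails for unbounded arity.

The bounds hold under set and bag semantics, and under functional dependencies once the query is closed under them. Under bag semantics they also hold for the causal responsibility of connected queries.

## 1. Introduction

A user who wants to remove an answer from a view, or to judge how fragile that answer is, needs a small set of input tuples whose deletion destroys it. Freire et al. [2015] called the size of a smallest such set the *resilience* of the query. They showed that resilience captures deletion propagation with source side-effects [Buneman et al. 2002] and underlies causal responsibility [Meliou et al. 2010]. They also proved a dichotomy for self-join-free conjunctive queries (sj-free CQs): after a simple normalization, resilience is NP-complete if the query has a *triad*, and in PTIME otherwise.

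This dichotomy puts very different queries on its hard side.

**Example 1.1 (Necklace and cycle).** The *necklace* is a chain of $n$ triangles:

$$q_{\rm neck}\ :\!-\ \bigwedge_{i=1}^n R_i(u_{i-1},u_i),\ S_i(u_{i-1},v_i),\ T_i(v_i,u_i).$$

The *cycle* $q_{\rm cyc}$ joins $3n$ binary relations in a ring. Both queries have $3n$ atoms and contain triads. We will see that the necklace can be approximated within a constant independent of $n$, whereas the cycle is hard to approximate within any factor below $3n/5$.

**Approximation and existing results.** The first open problem of Freire et al. [2015] asks for approximations of the hard queries. Makhija and Gatterbauer [2023] round a linear program (LP) to obtain ratio $m$ for a query with $m$ atoms, and propose two flow-based methods. Every fixed query therefore has some constant ratio. What remains is to determine how the best ratio depends on the query. Good bounds are known for special shapes, notably stars, where resilience is vertex cover in partite hypergraphs [Lovász 1975; Guruswami et al. 2015].

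**Contributions of this work.** We identify the structure that governs the ratio. A *$k$-ad* is a set of $k$ deletable atoms, none of which separates the others. A *tower* is built by repeating this pattern, with smaller towers in place of atoms. Let $\mu(q)$ be the largest order of a tower in $q$ (Definition 3.1), and let $r$ bound the arity of the deletable atoms. If NP ⊄ BPP, the best polynomial-time ratio for a query in normal form lies between

$$\frac{\mu(q)}{5^r}\qquad\text{and}\qquad 4^r\,\mu(q)\,\bigl(1+\log_2\mu(q)\bigr)^{r-1}.$$

For fixed $r$, the best ratio is thus $\mu(q)^{1\pm o(1)}$. There is no restriction on the shape of the query, on its number of atoms, or on the arity of its undeletable atoms. Exact constants are not determined.

**Outline.** Section 2 fixes notation. Section 3 proves the lower bound, the upper bound and the resulting dichotomy. Section 4 adds functional dependencies, and Section 5 treats responsibility and limited self-joins. Sections 6 and 7 discuss related work and open problems.

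## 2. Formal setup and connections

**General notation.** A *query* is a Boolean sj-free CQ. Each atom $e$ has a set $\mathrm{var}(e)$ of variables and is either *endogenous* (its tuples may be deleted) or *exogenous*. A *witness* in a database $D$ is a valuation $\nu$ that maps every atom to a tuple of $D$. A *match* of a set of atoms is a witness of the subquery they form.

Let $S$ be a set of variables. Join two atoms if they share a variable outside $S$. The connected components of the resulting graph are the *$S$-components* of the query. An atom with all its variables in $S$ is an $S$-component by itself. A query is *connected* if it has a single $\emptyset$-component.

### 2.1 Query resilience

Endogenous tuples have positive weights. Under *set semantics* all weights are 1. Under *bag semantics* they are part of the input. A *contingency set* is a set of endogenous tuples that meets every witness, and $\mathrm{res}(q,D)$ is the least weight of one. An *$\alpha$-approximation* finds a contingency set of weight at most $\alpha\cdot\mathrm{res}(q,D)$. Running times refer to data complexity.

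The standard LP gives each endogenous tuple $\tau$ a value $x(\tau)\ge0$. It minimizes $\sum_\tau w(\tau)x(\tau)$ subject to $x(\nu)\ge1$ for every witness $\nu$, where $x(\nu)$ is the sum of $x$ over the endogenous tuples of $\nu$. Its optimum is at most $\mathrm{res}(q,D)$.

### 2.2 Normal form

Under set semantics, suppose that $e\neq f$ are endogenous and $\mathrm{var}(e)\subseteq\mathrm{var}(f)$. Then $f$ can be made exogenous without changing the resilience [Freire et al. 2015]. A query is in *normal form* if no such pair remains. Under bag semantics, every query counts as being in normal form.

We write $r(q)$ for the largest number of variables in an endogenous atom. In the main theorems we assume $r(q)\ge1$.

### 2.3 Vertex cover in partite hypergraphs

**Fact 2.1 (Partite vertex cover is hard [Guruswami et al. 2015]).** *Let $\ell\ge4$ and $\gamma<\ell/2-1+1/(2\ell)$. There is a polynomial-time map from 3CNF formulas $\psi$ to pairs $(H,c)$, where $H$ is an $\ell$-uniform $\ell$-partite hypergraph with a given partition and $c$ is a positive integer, with the following property. If $\psi$ is satisfiable, $H$ has a vertex cover of size at most $c$. Otherwise every vertex cover has size at least $\gamma c$.*

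We use the unweighted form. It follows from the weighted form by rounding weights and duplicating vertices.

## 3. Approximability of resilience

### 3.1 Towers make approximation hard

For a nonempty set $\mathcal T$ of atoms, let $\mathrm{core}(\mathcal T)$ be the set of variables common to all of them.

**Definition 3.1 (Tower).** A single endogenous atom is a *tower* of order 1 and height 0. Let $\mathcal T_1,\dots,\mathcal T_k$ be towers, with $k\ge3$. Suppose that for every $i$ there is a $\mathrm{core}(\mathcal T_i)$-component $X_i$ that contains every $\mathcal T_j$ with $j\ne i$ and is disjoint from $\mathcal T_i$. Then $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_k$ is a tower with *branches* $\mathcal T_i$, and

$$\mathrm{order}(\mathcal T)=k\cdot\min_i\mathrm{order}(\mathcal T_i),\qquad \mathrm{height}(\mathcal T)=1+\max_i\mathrm{height}(\mathcal T_i).$$

A tower of height 1 with $k$ atoms is a *$k$-ad*. We write $\mu(q)$ for the largest order of a tower. We write $a(q)$ for the largest $k$ such that $q$ has a $k$-ad, or 1 if it has none.

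A 3-ad is exactly a triad, so $\mu(q)=1$ if and only if $q$ is triad-free.

**Lemma 3.2 (Basic properties).** *In the setting of Definition 3.1:*

*(a) $\mathrm{core}(\mathcal T)\subsetneq\mathrm{core}(\mathcal T_i)$. Hence every tower has height at most $r(q)$.*

*(b) Choosing one atom from each branch gives a $k$-ad. Hence $a(q)\le\mu(q)\le a(q)^{r(q)}$.*

*(c) If $\mathcal T$ occurs at any depth in the construction of a tower $\mathcal T^*$, then $X_i\cap\mathcal T^*=\mathcal T\setminus\mathcal T_i$.*

*Proof.* (a) Choose $j,l$ so that $i,j,l$ are distinct. The branches $\mathcal T_i$ and $\mathcal T_l$ are connected by a path avoiding $\mathrm{core}(\mathcal T_j)$, but by no path avoiding $\mathrm{core}(\mathcal T_i)$. So some variable of $\mathrm{core}(\mathcal T_i)$ lies outside $\mathrm{core}(\mathcal T_j)$, and hence outside $\mathrm{core}(\mathcal T)$.

(b) The variables of $X_i$ outside $\mathrm{core}(\mathcal T_i)$ occur only in $X_i$. Thus $X_i$ stays connected when all variables of an atom of $\mathcal T_i$ are removed.

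(c) By definition, $X_i\cap\mathcal T=\mathcal T\setminus\mathcal T_i$. Let $\mathcal T'\supseteq\mathcal T$ be a branch of a tower $\mathcal T''$ in the construction of $\mathcal T^*$. Since $\mathrm{core}(\mathcal T')\subseteq\mathrm{core}(\mathcal T_i)$, the set $X_i$ lies in a $\mathrm{core}(\mathcal T')$-component that meets $\mathcal T'$. The set $\mathcal T''\setminus\mathcal T'$ lies in one that does not. So these two sets are disjoint. ∎

**Example 3.3 (Important queries).** The atoms of $q_{\rm cyc}$ form a $3n$-ad.

In $q_{\rm neck}$, take three atoms that are not all in one triangle. One of them contains a variable $u_i$ that separates the other two. So the triangles are the only $k$-ads. Their cores are empty, so Lemma 3.2(a) excludes higher towers, and $\mu(q_{\rm neck})=3$.

The *nested star* $q_{k,h}$, for $k\ge3$, has a variable $z_u$ for each nonempty word $u$ over $[k]$ of length at most $h$. Let $\mathbf z_u$ list the variables of the nonempty prefixes of $u$. The atoms are

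$$A_u(\mathbf z_u)\ \text{ for }|u|=h,\qquad G_u(\mathbf z_u,z_{u1},\dots,z_{uk})\ \text{ for }|u|<h,$$

where the $A_u$ are endogenous and the $G_u$ exogenous. Grouped by prefixes, the $A_u$ form a tower of height $h$ and order $k^h$.

On the other hand, $a(q_{k,h})=k$. To see this, take any $k'$-ad and let $u$ be the longest common prefix of its indices. If two indices began with $ui$, either of the two atoms would separate the other from a member whose index does not. So $k'\le k$. Thus $\mu(q)=a(q)^{r(q)}$ can occur.

The hardness proof starts from a nested star, in which each branch has a variable that the other branches do not see. An arbitrary tower need not have such variables. The next lemma replaces one by several *shares*, each hidden from only one other branch.

Call a database *atom-weighted* if all tuples of an endogenous atom $e$ have the same rational weight $w_e$, with numerator and denominator written in unary.

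**Lemma 3.4 (Splitting a variable).** *Let $p$ be a query, and let $s$ be a variable of some endogenous atom. Let $J_1,\dots,J_\ell$, with $\ell\ge1$, be disjoint sets of atoms that do not contain $s$. Form $p'$ as follows:*

- *replace $s$ by new variables $s_1,\dots,s_\ell$ wherever it occurs;*
- *add all of these variables except $s_j$ to each atom of $J_j$.*

*For every fixed $\eta>0$, a randomized polynomial-time algorithm maps atom-weighted databases $D$ to atom-weighted databases $D'$ such that $|\mathrm{res}(p',D')-\mathrm{res}(p,D)|\le\eta$ with probability at least $1-\eta$.*

*Proof.* We may assume that $D$ has a witness. Let $V$ be the set of values of $s$ in $D$, and let $M$ be the total weight of the endogenous tuples. Put

$$n=\bigl\lceil(|V|M/\eta)^2\,(|D|+1/\eta)\bigr\rceil,$$

and choose a uniformly random function $\varphi:[n]^\ell\to V$. For $\mathbf b\in[n]^\ell$, let $\mathbf b_{-j}$ omit coordinate $j$. Define $D'$ as follows.

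- An atom $e$ that contained $s$ has the tuple $(\mathbf u,\mathbf b)$ whenever it had $(\mathbf u,\varphi(\mathbf b))$. Its weight is $w_e|V|/n^\ell$.
- An atom $e\in J_j$ has all tuples $(\mathbf u,\mathbf b_{-j})$ such that it had $\mathbf u$. Its weight is $w_e/n^{\ell-1}$.
- All other atoms are unchanged.

Call an endogenous tuple of either database *outer* if its atom does not contain $s$ in $p$. Let $\Delta$ be a set of outer tuples of $D$, and let $v\in V$. Define $c(\Delta,v)\in[0,M]$ as the least weight of a set of non-outer tuples that, together with $\Delta$, meets all witnesses with $s=v$. Different values $v$ involve different non-outer tuples. Hence

$$\mathrm{res}(p,D)=\min_\Delta F(\Delta),\qquad\text{where } F(\Delta)=w(\Delta)+\sum_{v\in V}c(\Delta,v).$$

Now let $\Gamma$ be a set of outer tuples of $D'$. Let $\Gamma_{\mathbf b}$ consist of the outer tuples of $D$ whose copy consistent with $\mathbf b$ lies in $\Gamma$. The witnesses of $D'$ with shares $\mathbf b$ correspond to the witnesses of $D$ with $s=\varphi(\mathbf b)$. Each non-outer endogenous tuple of $D'$ belongs to a single $\mathbf b$. So the cheapest contingency set with outer part $\Gamma$ has weight

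$$F'(\Gamma)=n^{-\ell}\sum_{\mathbf b}\Bigl(w(\Gamma_{\mathbf b})+|V|\,c\bigl(\Gamma_{\mathbf b},\varphi(\mathbf b)\bigr)\Bigr).$$

The outer tuples of $D'$ do not depend on $\varphi$. For fixed $\Gamma$, the expectation of $F'(\Gamma)$ is the average of the values $F(\Gamma_{\mathbf b})$. This is at least $\mathrm{res}(p,D)$, with equality if $\Gamma$ consists of all copies of an optimal $\Delta$.

The summands of $F'(\Gamma)$ are independent, and each ranges over an interval of length $|V|M$. There are at most $2^{|D|n^{\ell-1}}$ sets $\Gamma$. By Hoeffding's inequality, the probability that some $F'(\Gamma)$ differs from its expectation by more than $\eta$ is at most

$$2^{|D|n^{\ell-1}}\cdot2\exp\!\Bigl(-\frac{2\eta^2n^\ell}{(|V|M)^2}\Bigr)\le2e^{-2/\eta}\le\eta .$$

Since $\mathrm{res}(p',D')=\min_\Gamma F'(\Gamma)$, the lemma follows. ∎

**Lemma 3.5 (Removing weights).** *Let $q$ be in normal form for set semantics. From an atom-weighted database $D$, one can compute in polynomial time an unweighted database $D'$ and a number $\lambda>0$ with $\mathrm{res}(q,D')=\lambda\cdot\mathrm{res}(q,D)$.*

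*Proof.* Scale the weights to integers. For each endogenous atom $e$, introduce a *counter* with $N_e=\prod_{f\ne e}w_f$ possible values, where $f$ ranges over endogenous atoms. Append this counter to the value of every variable outside $\mathrm{var}(e)$. Replace each tuple of $D$ by one copy for each setting of the counters that occur in its atom.

By the normal form, an endogenous atom $f$ contains every counter except its own. So each of its tuples has $\lambda w_f$ copies, where $\lambda=\prod_eN_e/\prod_ew_e$.

Every witness of $D'$ projects to a witness of $D$. Deleting all copies of an optimal contingency set therefore gives $\mathrm{res}(q,D')\le\lambda\,\mathrm{res}(q,D)$.

Conversely, let $\Gamma'$ be a contingency set of $D'$. A uniformly random setting of all counters selects a copy of $D$ inside $D'$. On this copy, $\Gamma'$ induces a contingency set of expected weight $|\Gamma'|/\lambda$. ∎

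**Lemma 3.6 (Towers make approximation hard).** *Let $q$ be in normal form, with a tower $\mathcal T^*$ of order $\mu$ and height $h$. Unless NP ⊆ BPP, $\mathrm{res}(q,D)$ cannot be estimated in polynomial time within any factor $\alpha$ with $1\le\alpha<\mu/5^h$.*

*Proof.* **Step 1: a nested star with a large gap.** For each tower $\mathcal T$ in the construction of $\mathcal T^*$, we define:

- a query $p_{\mathcal T}$ whose atoms are named after distinct atoms of $\mathcal T$;
- a constant $g_{\mathcal T}\ge\mathrm{order}(\mathcal T)/5^{\mathrm{height}(\mathcal T)}$;
- a polynomial-time map from formulas $\psi$ to atom-weighted databases $D_{\mathcal T}$.

The resilience of $D_{\mathcal T}$ will be at most 1 if $\psi$ is satisfiable, and at least $g_{\mathcal T}$ otherwise.

For a single atom, use one endogenous atom with no variables and one tuple of weight 1, and put $g_{\mathcal T}=1$. If $\mathcal T$ has $k\le5$ branches, use the construction for $\mathcal T_1$.

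Suppose $k\ge6$. Apply Fact 2.1 with $\ell=k-1$ and $\gamma=(k-3)/2\ge k/5$. This gives a pair $(H,c)$, where $H$ has parts $V_1,\dots,V_{k-1}$.

To form $p_{\mathcal T}$, take $p_{\mathcal T_1},\dots,p_{\mathcal T_{k-1}}$ on disjoint variables and add a new variable $s_i$ to every atom of $p_{\mathcal T_i}$. Then add an exogenous atom $G(s_1,\dots,s_{k-1})$, named after any atom of the remaining branch $\mathcal T_k$.

In $D_{\mathcal T}$, the relation $G$ lists the hyperedges of $H$. For each $v\in V_i$ there is a copy of $D_{\mathcal T_i}$ with $s_i=v$ and with weights divided by $c$.

A set of deletions destroys all witnesses over a hyperedge exactly when it destroys all witnesses of the copy at one of its vertices. Therefore

$$\mathrm{res}(p_{\mathcal T},D_{\mathcal T})=\frac1c\,\min_C\ \sum_{i<k}|C\cap V_i|\cdot\mathrm{res}(p_{\mathcal T_i},D_{\mathcal T_i}),$$

where $C$ ranges over the vertex covers of $H$. So we can take $g_{\mathcal T}=\gamma\cdot\min_{i<k}g_{\mathcal T_i}$.

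Put $p=p_{\mathcal T^*}$ and $g=g_{\mathcal T^*}>\alpha$. From now on, identify the atoms of $p$ with the atoms of $q$ that name them.

**Step 2: split every variable.** Let $s_i$ be a variable introduced at the tower $\mathcal T$. Apply Lemma 3.4 to it, with one set $J_j$ for each $j<k$ other than $i$, namely the atoms of $p$ in $\mathcal T_j$. The share belonging to $J_j$ then occurs in exactly those atoms of $p$ that lie in $\mathcal T\setminus\mathcal T_j$. By Lemma 3.2(c), these are the atoms of $p$ that lie in the component $X_j$.

Do this for all variables of $p$ in turn, and call the result $(p',D')$. The number of applications depends only on $q$, so $D'$ has polynomial size. Fix $\varepsilon\in(0,1/10)$ with $\alpha(1+\varepsilon)<g-\varepsilon$. For small enough $\eta$, with probability at least $1-\varepsilon$, the resilience has changed by at most $\varepsilon$.

**Step 3: embed $p'$ in $q$.** Each share $\sigma$ comes with a branch $\mathcal T_j$ and a component $X_j$. Let $U_\sigma$ be the set of variables of $X_j$ outside $\mathrm{core}(\mathcal T_j)$. Since $X_j$ has at least two atoms, an atom of $q$ meets $U_\sigma$ if and only if it lies in $X_j$.

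We build a database for $q$ in which the value of a variable $z$ lists the values of all shares $\sigma$ with $z\in U_\sigma$. By Step 2, each atom of $p'$ then carries exactly the shares it has in $p'$. Give it the tuples that encode its relation in $D'$. Give every other atom one tuple for each setting of the shares it carries.

Within a tuple, all occurrences of a share have the same value. Each $U_\sigma$ is connected through the atoms of $X_j$, so a witness gives $\sigma$ a single value. The witnesses of $q$ thus correspond bijectively to those of $p'$, and so do the tuples of the atoms of $p'$.

Keep the weights of the endogenous atoms of $p'$, and give all other endogenous atoms of $q$ weight $\lceil g\rceil$. With probability at least $1-\varepsilon$, the resilience is at most $1+\varepsilon$ if $\psi$ is satisfiable, and at least $g-\varepsilon$ otherwise. Under set semantics, finish with Lemma 3.5. An estimate within factor $\alpha$ distinguishes the two cases. ∎

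### 3.2 Polynomial algorithm for queries without large towers

We round the LP by giving each tuple an interval whose length is bounded by a multiple of its LP value. The intervals of every witness will cover $[0,1]$. Deleting the tuples whose intervals contain a random point then yields a contingency set.

For the induction, the length to be covered must be allowed to depend on part of the witness. A *root* is a set $\rho$ of variables, possibly empty, that is contained in one atom. Put

$$b(0,\mu)=1,\qquad b(r,\mu)=4^r\mu\,(1+\lfloor\log_2\mu\rfloor)^{r-1}\quad\text{for }r\ge1 .$$

**Lemma 3.7 (Covering by intervals).** *Let $q$ be a query whose endogenous atoms have at most $r$ variables and whose towers have order at most $\mu$, where $\mu\ge1$. Let $\rho$ be a root. Suppose that nonnegative values $x$ on the endogenous tuples, and $y$ on the valuations of $\rho$, satisfy*

$$x(\nu)\ge y(\nu|_\rho)\quad\text{for every witness }\nu .$$

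*Then one can compute in polynomial time an interval $I(\tau)$, possibly empty, for each endogenous tuple $\tau$, such that:*

1. *$I(\tau)$ has length at most $b(r,\mu)\,x(\tau)$;*
2. *for every witness $\nu$, the intervals of its tuples cover all but finitely many points of $[0,y(\nu|_\rho)]$.*

We first describe the structure used in the proof. For this, assume that $q$ is connected and $\rho\ne\emptyset$.

Let $e$ be an endogenous atom. Since $\rho$ lies within one atom, at most one $\mathrm{var}(e)$-component contains a variable of $\rho\setminus\mathrm{var}(e)$. The *shadow* $\mathrm{sh}(e)$ is the union of all other $\mathrm{var}(e)$-components. It consists of the atoms that $e$ cuts off from the root, including $e$ itself.

A *region* is an intersection of shadows. The intersection of no shadows is the set $\top$ of all atoms. The *children* of a region are the maximal regions properly contained in it.

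The *boundary* $\partial Q$ of a region $Q$ consists of those variables of $Q$ that lie in $\rho$ or occur in an atom outside $Q$. Its other variables are *interior*. Observe that $\partial\top=\rho$ and $\partial\,\mathrm{sh}(e)\subseteq\mathrm{var}(e)$. By connectivity, every nonempty region has a nonempty boundary.

**Lemma 3.8 (Regions).**

*(a) If an endogenous atom $f$ lies in a region $Q$, then $\mathrm{sh}(f)\subseteq Q$.*

*(b) For every region $Q\ne\top$ there is an endogenous atom $e$ with $Q\subseteq\mathrm{sh}(e)$ and $\partial Q\subseteq\mathrm{var}(e)$.*

*(c) If $P,Q$ are regions and $\partial P$ contains an interior variable of $Q$, then $P\subseteq Q$.*

*Proof.* (a) It suffices to treat $Q=\mathrm{sh}(e)$ with nonempty complement $X$. The variables of $X$ outside $\mathrm{var}(e)$ occur only in $X$, so they do not occur in $f$. They connect $X$ and include a variable of $\rho$. Hence $X$ is disjoint from $\mathrm{sh}(f)$.

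(b) Write $Q=\bigcap_i\mathrm{sh}(e_i)$ with pairwise incomparable shadows, and let $z\in\partial Q$. For some $i$ we have $z\in\partial\,\mathrm{sh}(e_i)\subseteq\mathrm{var}(e_i)$. For $j\ne i$, part (a) gives $e_i\notin\mathrm{sh}(e_j)$. So $z\in\partial\,\mathrm{sh}(e_j)\subseteq\mathrm{var}(e_j)$. Thus any of the atoms $e_i$ will do.

(c) No variable of $\rho$ is interior, so $P\ne\top$. Take $e$ from (b) for $P$. It contains an interior variable of $Q$, so $e\in Q$. By (a), $P\subseteq\mathrm{sh}(e)\subseteq Q$. ∎

The *class* $K(Q)$ is the set of endogenous atoms whose shadow is $Q$. The classes partition the endogenous atoms. Call $Q$ *active* if $K(Q)\ne\emptyset$.

For active $Q$, let $q_Q$ be the query formed by the atoms of $Q$, with the variables $\partial Q$ removed and with only $K(Q)$ endogenous. Every atom of $K(Q)$ contains the nonempty set $\partial Q$, so it loses at least one variable.

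**Lemma 3.9 (Incomparable regions form a tower).** *If $Q$ is active, then $\mu(q_Q)\le\mu(q)$. If $Q_1,\dots,Q_k$ are active and pairwise incomparable, with $k\ge3$, then $k\cdot\min_i\mu(q_{Q_i})\le\mu(q)$.*

*Proof.* For $S\supseteq\partial Q$, the $S$-components of $q$ that meet $Q$ are exactly the $(S\setminus\partial Q)$-components of $q_Q$. The core of any nonempty subset of $K(Q)$ contains $\partial Q$. So every tower of $q_Q$ is a tower of $q$.

Now choose towers $\mathcal T_i\subseteq K(Q_i)$ of maximum order, and let $X_i$ be the complement of $Q_i$. By Lemma 3.8(a), $X_i$ contains $\mathcal T_j$ for all $j\ne i$. For $e\in\mathcal T_i$, the set $X_i$ is a single $\mathrm{var}(e)$-component. Since $\partial Q_i\subseteq\mathrm{core}(\mathcal T_i)\subseteq\mathrm{var}(e)$, it is also a $\mathrm{core}(\mathcal T_i)$-component. Hence the $\mathcal T_i$ are the branches of a tower. ∎

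*Proof of Lemma 3.7.* We use induction on $r$. For each $r$ we treat Case 1 first and then derive Case 2. We may assume that there is a witness.

**Case 1: $q$ is connected and $\rho\ne\emptyset$.** If $r=0$, then $q$ has no endogenous atom, because an atom without variables is a component by itself. So $y$ vanishes on all witnesses, and there is nothing to cover. Let $r\ge1$ and $L=1+\lfloor\log_2\mu\rfloor$.

*Step 1: chains.* Give an active region $Q$ *level* $j$ if $2^j\le\mu(q_Q)<2^{j+1}$. There are at most $L$ levels. If $r=1$ there is only level 0, by Lemma 3.2(a). For $Q$ of level $j$, put

$$\beta_Q=2^{j+1}\,4^{r-1}L^{\max(r-2,\,0)}\ \ge\ b\bigl(r-1,\mu(q_Q)\bigr).$$

By Lemma 3.9, an antichain of regions of level $j$ has size at most $\max(2,\mu/2^j)\le2\mu/2^j$. By Dilworth's theorem, these regions can be partitioned into at most $2\mu/2^j$ chains.

Fix such a partition for every level. The value $\beta_Q$ is constant on each chain. Let $W$ be the sum of these values, one for each chain. Then $W\le b(r,\mu)$.

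If $Q$ has an immediate predecessor $Q^-\subsetneq Q$ in its chain, fix a child $\mathrm{src}(Q)$ of $Q$ that contains $Q^-$. We call it the *source* of $Q$.

*Step 2: times.* Working from small regions to large ones, we define a number $\theta_Q(s)$ for each valuation $s$ of $\partial Q$. We abbreviate $\theta_Q(\nu|_{\partial Q})$ to $\theta_Q(\nu)$.

For a match $\nu$ of $Q$, let $x_Q(\nu)$ be the sum of $x$ over its tuples in the atoms of $K(Q)$. Define

$$\mathrm{val}_Q(\nu)=\max\Bigl(\ \max_{P\text{ child of }Q}\theta_P(\nu),\quad \theta_{\mathrm{src}(Q)}(\nu)+\frac{x_Q(\nu)}{\beta_Q}\Bigr).\tag{1}$$

Here an empty maximum is 0, we put $\theta_{\mathrm{src}(Q)}=0$ if $Q$ has no source, and the second entry is 0 if $Q$ is not active. Let $\theta_Q(s)$ be the minimum of $\mathrm{val}_Q(\nu)$ over the matches $\nu$ of $Q$ that extend $s$, or $\infty$ if there are none.

*Step 3: the time at the root is large.* We claim that every witness $\nu$ satisfies

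$$W\cdot\theta_\top(\nu)\ \ge\ y(\nu|_\rho).\tag{2}$$

Go through the regions, treating each one before its proper subregions. At $Q$, change the interior variables of $Q$ so that $\mathrm{val}_Q=\theta_Q$ holds. The result is still a witness, with the same values on $\rho$.

This change does not spoil the equality for an earlier region $P$. The equality depends only on $\partial P$, on the variables of $K(P)$, and on the boundaries of the children of $P$. Since $P\not\subseteq Q$, none of these contains an interior variable of $Q$:

- For $\partial P$, this is Lemma 3.8(c).
- If an atom of $K(P)$ contained one, it would lie in $Q$. Lemma 3.8(a) would then give $P\subseteq Q$.
- If the boundary of a child $P'$ contained one, Lemma 3.8(c) would give $P'\subseteq P\cap Q\subsetneq P$. By maximality, $P'=P\cap Q$. But then $\partial P'\subseteq\partial P\cup\partial Q$, which contains no interior variable of $Q$.

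We end with a witness $\nu^*$ such that $\mathrm{val}_Q(\nu^*)=\theta_Q(\nu^*)$ for all $Q$. By (1), $\theta_Q(\nu^*)$ is monotone under inclusion of regions. Also by (1), each active $Q$ satisfies

$$x_Q(\nu^*)\le\beta_Q\bigl(\theta_Q(\nu^*)-\theta_{Q^-}(\nu^*)\bigr),$$

where the last term is 0 for the first region of a chain. These bounds telescope along each chain, so $x(\nu^*)\le W\theta_\top(\nu^*)$. Since $\nu^*$ and $\nu$ agree on $\rho$, the hypothesis applied to $\nu^*$ gives (2).

*Step 4: recursion.* Fix an active region $Q$ and a valuation $s$ of $\partial Q$ with $\theta_Q(s)<\infty$. Call a match $\nu$ of $Q$ that extends $s$ *early* if $\theta_P(\nu)<\theta_Q(s)$ for every child $P$ of $Q$.

By Lemma 3.8(b), the boundary of each child lies within some atom. If that atom is outside $Q$, the boundary is contained in $\partial Q$. So each condition in the definition of "early" either filters one relation of $Q$ or depends only on $s$. Consequently, the early matches are exactly the witnesses of $q_Q$ in a database $D_{Q,s}$ obtained from $D$ by selections.

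For the same reason, $\rho'=\partial\,\mathrm{src}(Q)\setminus\partial Q$ is a root of $q_Q$. Take $\rho'=\emptyset$ if $Q$ has no source.

An early match has $\mathrm{val}_Q(\nu)\ge\theta_Q(s)$, while the times of all children are smaller than $\theta_Q(s)$. So (1) gives

$$x_Q(\nu)\ \ge\ y'(\nu|_{\rho'}):=\beta_Q\bigl(\theta_Q(s)-\theta_{\mathrm{src}(Q)}(\nu)\bigr)\ \ge\ 0 .$$

The induction hypothesis, applied to $q_Q$ and $D_{Q,s}$, yields intervals $I'(\tau)$ of length at most $\beta_Q\,x(\tau)$. Put

$$I(\tau)=\bigl\{\,Wt\ :\ \beta_Q\,(\theta_Q(s)-t)\in I'(\tau)\,\bigr\}.$$

An endogenous tuple determines $Q$ through its atom. It also determines $s$, because its atom contains $\partial Q$. So each tuple receives at most one interval, of length at most $Wx(\tau)$. All remaining tuples receive the empty interval.

*Step 5: covering.* Let $\nu$ be a witness and let $0<t\le\theta_\top(\nu)$. Choose a minimal region $Q$ with $\theta_Q(\nu)\ge t$, and put $s=\nu|_{\partial Q}$.

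All children $P$ of $Q$ have $\theta_P(\nu)<t$. So $Q$ is active by (1), and $\nu$ restricts to an early match of $Q$. Moreover,

$$0\le\beta_Q\,(\theta_Q(s)-t)\le y'(\nu|_{\rho'}).$$

Hence, apart from finitely many $t$, some tuple $\tau$ of $\nu$ has $Wt\in I(\tau)$. Together with (2), this proves Case 1.

**Case 2: general $q$ and $\rho$.** If $\rho\ne\emptyset$, let $q_0$ be the connected component that contains $\rho$. Let $q_1,\dots,q_c$ be all other components. Let $d_i$ be the least $x$-value of a match of $q_i$, and put $d=d_1+\dots+d_c$.

For each $i\ge1$ we find intervals such that every match of $q_i$ covers $[0,d_i]$, up to finitely many points. If $q_i$ is an atom without variables, give its tuple the interval $[0,d_i]$; if this atom is exogenous, then $d_i=0$ and nothing is needed. Otherwise apply Case 1 with any nonempty root and the constant requirement $d_i$. Shift the intervals of $q_i$ by $d_1+\dots+d_{i-1}$. Every witness now covers $[0,d]$.

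If $\rho=\emptyset$, then $y\le d$ and we are done. Otherwise, any match of $q_0$ can be combined with cheapest matches of the other components. So $q_0$ satisfies the hypothesis of the lemma with requirement $\max(0,y-d)$. Apply Case 1 to $q_0$ and shift its intervals by $d$.

The number of regions and the depth of the recursion depend only on $q$. All steps therefore take polynomial time. ∎

### 3.3 Dichotomy of approximation

**Theorem 3.10 (Approximability of resilience).** *Fix set or bag semantics. Let $q$ be an sj-free CQ in normal form, and put $\mu=\mu(q)$ and $r=r(q)$.*

1. *A deterministic polynomial-time algorithm finds a contingency set of weight at most $4^r\mu(1+\log_2\mu)^{r-1}$ times the LP optimum.*
2. *Unless NP ⊆ BPP, no polynomial-time algorithm estimates the resilience within a factor smaller than $\mu/5^r$.*

*Proof.* For part 1, apply Lemma 3.7 to an optimal LP solution $x$, with $\rho=\emptyset$ and $y=1$. Put $\Gamma_t=\{\tau:t\in I(\tau)\}$. For all but finitely many $t\in[0,1]$ this is a contingency set, and

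$$\int_0^1w(\Gamma_t)\,dt\ \le\ b(r,\mu)\sum_\tau w(\tau)x(\tau).$$

The endpoints of the intervals cut $[0,1]$ into polynomially many open pieces, and $\Gamma_t$ is constant on each piece. Return the cheapest of these sets.

Part 2 follows from Lemmas 3.2(a) and 3.6. ∎

For the necklace, part 1 gives ratio $b(2,3)=96$ for every $n$. For the cycle, Lemma 3.6 with $h=1$ gives the lower bound $3n/5$.

**Theorem 3.11 (Dichotomy of approximation).** *Assume NP ⊄ BPP. Let $\mathcal Q$ be a class of sj-free CQs in normal form on which $r(q)$ is bounded. The following are equivalent:*

1. *There is a constant $\alpha$ such that every $q\in\mathcal Q$ has a polynomial-time $\alpha$-approximation.*
2. *The integrality gap of the standard LP is bounded on $\mathcal Q$.*
3. *There is a $k\ge3$ such that no query in $\mathcal Q$ has a $k$-ad.*

*Proof.* Every subset of a $k$-ad with $k'\ge3$ atoms is a $k'$-ad, so (3) says that $a(q)$ is bounded. By Lemma 3.2(b), this holds exactly when $\mu(q)$ is bounded. In that case Theorem 3.10(1) gives (1) and (2).

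Conversely, each of (1) and (2) yields a polynomial-time estimate within a constant factor. Theorem 3.10(2) then bounds $\mu(q)$. ∎

The bound on the arity cannot be dropped. The nested stars $q_{6,h}$ have no 7-ad, yet by Lemma 3.6 they are hard to approximate within any factor below $(6/5)^h$.

## 4. Functional dependencies

Let $\Phi$ be a set of functional dependencies (FDs) $\mathbf v\to z$, each with all its variables in one atom. An *induced rewrite* adds $z$ to an atom that contains $\mathbf v$. The *closure* $q^*$ results from applying induced rewrites until none is possible.

Freire et al. [2015] translate databases that satisfy $\Phi$ between $q$ and $q^*$, by adding or dropping the determined columns. Apart from tuples that occur in no witness, these translations are bijections on tuples and on witnesses. They therefore preserve approximation ratios.

**Theorem 4.1 (Approximability with FDs).** *On databases that satisfy $\Phi$, both bounds of Theorem 3.10 hold for $q$, with $\mu$, $r$ and the LP taken from the normal form of $q^*$.*

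*Proof.* The algorithm applies to all databases for $q^*$. For the lower bound, we check that the databases built for $q^*$ in Lemma 3.6 satisfy $\Phi$.

Each value in these databases is a list of shares and counters. It suffices to show that, for every FD $\mathbf v\to z$, each share or counter stored in $z$ is also stored in a variable of $\mathbf v$. The variable set of every atom of $q^*$ is closed under $\Phi$, and hence so is every core.

The counter of $e$ is stored in the variables outside $\mathrm{var}(e)$. If $z\notin\mathrm{var}(e)$, then $\mathbf v\not\subseteq\mathrm{var}(e)$, as required.

A share $\sigma$ is stored in $U_\sigma$, the variables of a component $X_j$ outside $S=\mathrm{core}(\mathcal T_j)$. Suppose $z\in U_\sigma$. An atom containing both $\mathbf v$ and $z$ then lies in $X_j$, so $\mathbf v\subseteq S\cup U_\sigma$. Since $S$ is closed and $z\notin S$, some variable of $\mathbf v$ lies in $U_\sigma$. ∎

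## 5. Responsibility and self-joins

This section uses bag semantics and no FDs.

### 5.1 Approximability of responsibility

Let $Z$ consist of one tuple, or of all tuples that match a tuple with wildcards. The *responsibility problem* asks for a cheapest set $\Gamma$ of endogenous tuples such that $q$ is true in $D-\Gamma$ and false in $D-\Gamma-Z$.

**Theorem 5.1 (Approximability of responsibility).** *Let $q$ be a connected sj-free CQ, with $\mu=\mu(q)$ and $r=r(q)$. Under bag semantics, its responsibility problem has a polynomial-time $b(r,\mu)$-approximation. Unless NP ⊆ BPP, it has none with ratio below $\mu/5^r$.*

*Proof.* Every solution leaves intact some witness $\nu$ that uses a tuple of $Z$. Try all such witnesses. For each, solve the LP on $D-Z$ with $x=0$ on the tuples of $\nu$. If the LP is feasible, round it as in Theorem 3.10. Tuples with $x=0$ have intervals of length 0 and are never deleted. The cheapest resulting set has the stated ratio.

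For the lower bound, use the reduction of Freire et al. [2015]: add one witness on fresh values, and let $Z$ consist of one of its tuples. Since $q$ is connected, no other witness arises, and the optimum equals the original resilience. ∎

### 5.2 Queries with limited self-joins

Definition 3.1 also makes sense for a query with self-joins, if each atom is treated separately.

**Corollary 5.2 (Limited self-joins).** *Let $q$ be a minimal CQ in which each endogenous relation occurs in at most $t$ atoms. Put $\mu=\mu(q)$ and $r=r(q)$. Under bag semantics, resilience has a polynomial-time $t\cdot b(r,\mu)$-approximation. Unless NP ⊆ BPP, it has none with ratio below $\mu/5^r$.*

*Proof.* Solve the LP for $q$. Give each atom its own copy of its relation, with the same LP values, and apply Lemma 3.7. Delete a tuple whenever one of its at most $t$ copies is chosen.

For the lower bound we use the tagging argument of Freire et al. [2020]. Take the hard database for the sj-free version of $q$, and tag each value with its variable. The tags of any witness define an endomorphism of $q$, which is an automorphism by minimality. Composing with its inverse gives a correctly tagged witness on the same tuples. So the contingency sets are unchanged. ∎

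## 6. Related work

**Resilience.** The closest work is that of Freire et al. [2015] and Makhija and Gatterbauer [2023], discussed in Section 1. Step 3 of Lemma 3.6 extends the way in which the former embed the triangle query into a query with a triad. Other work concerns the exact complexity of resilience with self-joins [Freire et al. 2020; Bodirsky et al. 2024; Bodirsky and Semanišinová 2026].

**Covering problems.** Rounding at a random threshold is classical for minimum cuts, and Lovász [1975] used correlated thresholds for partite hypergraphs. Kumar et al. [2011] show, under the Unique Games Conjecture, that LP rounding is optimal for covering problems whose constraints can be placed freely. Their theorem does not directly apply here, because a query creates every witness that its joins permit. Guruswami and Lee [2017] and Guruswami and Sandeep [2020] study the covering of fixed patterns in graphs and hypergraphs.

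**Asteroidal sets.** Triads resemble the asteroidal triples of graph theory, and $k$-ads correspond in the same way to asteroidal sets; see Lin et al. [1998].

**Number-on-the-forehead protocols.** The shares in Lemma 3.4 are distributed as in the communication model of Chandra et al. [1983]. The proof of that lemma adapts the standard counting argument that a random function is hard in this model.

## 7. Discussion and outlook

**Summary.** Triads decide whether the resilience of an sj-free query can be computed exactly. For bounded arity, towers decide how well it can be approximated, up to a polylogarithmic factor and assuming NP ⊄ BPP. Within that factor, the standard LP is as strong as any polynomial-time method.

**Exact ratios.** The two bounds differ by a constant for $r=1$ and by $O(\log\mu)$ for $r=2$. We do not know whether the logarithms can be removed. The reduction is randomized only because of Lemma 3.4, and a deterministic version of that lemma would give NP-hardness.

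**Unbounded arity.** Theorem 3.10 holds for every arity, but its bounds move apart as $r$ grows. It remains open which classes of unbounded arity have a constant-factor approximation.

**Further cases.** We have not characterized the approximability of responsibility under set semantics, where domination behaves differently. Nor have we treated queries in which an endogenous relation occurs unboundedly often.
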